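\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\me}[1]{\langle{#1}\rangle}
\newcommand{\RR}{\mathcal R}
\newcommand{\head}[1]{\medskip\noindent{\large\sc #1}\ }
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }

\begin{document}

\title{Overlap distributions left by a vanishing spin-glass interaction.\\
All solutions of the Ghirlanda--Guerra identities from one planar hard-core model.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Add a mean-field spin-glass interaction to a short-ranged model, take the infinite volume limit, and then remove the interaction. Ghirlanda and Guerra derived identities for the overlaps obtained in this way. We show that their result cannot be strengthened if hard-core constraints are admitted. We construct one translation-invariant, finite-range, non-random model on $\mathbb Z^2$, with finitely many Ising spins per site and hard cores, from which the procedure yields \emph{every} solution of the identities. The added interaction can be any fixed mixture containing all orders, and the solution is selected by the sequence along which its strength goes to zero. We also show that suitable vanishing mixtures leave a non-trivial Parisi law in the zero-temperature triangular Ising antiferromagnet at its Kasteleyn point.
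\end{abstract}

\section{Introduction}
Our subject is the set of overlap distributions that a short-ranged model can acquire from an infinitesimal spin-glass interaction. Ghirlanda and Guerra \cite{GG} showed that such an interaction, removed after the infinite volume limit, imposes on essentially any model a family of identities first met in Parisi's theory \cite{MPV}. They remarked that the identities may hold trivially, and left open what happens in short-ranged spin glasses. One may hope that finite range, low dimension, translation invariance or a small number of phases would allow a stronger conclusion. We give two examples, both with hard cores, that limit this hope.

Let us fix the setting. A planar box or torus has $L^2$ sites, each carrying $D$ Ising spins, and $N=DL^2$. A model is a non-random weight $W(\sigma)\ge0$ which, apart from boundary conditions, is a product of translates of a local factor. We speak of \emph{hard cores} when this factor can vanish. For $\lambda=(\lambda_r)_{r\ge1}\in\ell^2$ the added interaction is
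\begin{equation}\label{H}
H_\lambda=\sum_{r\ge1}\lambda_rX_r\,,\qquad
X_r(\sigma)=\frac{L}{N^{r/2}}\sum_{i_1,\dots,i_r=1}^N J_{i_1\dots i_r}\sigma_{i_1}\cdots\sigma_{i_r}\,,
\end{equation}
with independent standard normal $J$'s. Up to normalisation and repeated indices, it is the interaction of \cite{GG}. If $Q=N^{-1}\sum_i\sigma_i\sigma'_i$ denotes the overlap, then
\[
\EE\,H_\lambda(\sigma)H_\lambda(\sigma')=L^2\xi_\lambda(Q)\,,\qquad \xi_\lambda(q)=\sum_r\lambda_r^2q^r\,.
\]
We write $\omega$ for the state with weights $We^{H_\lambda}/Z$, and $q_{ab}$ for the overlaps between independent replicas drawn from it. The bracket $\me{\cdot}$ averages over both replicas and $J$'s, and $q$ stands for $q_{12}$.

Take vectors $\lambda^{(n)}\to0$ in $\ell^2$, none with a zero entry. For each of them take a subsequential limit, as $L\to\infty$, of the law of the array $(q_{ab})$. Any weak limit of these laws as $n\to\infty$ will be called a \emph{limit law} of the model. If $\lambda^{(n)}=\sqrt{t_n}\,\kappa$ for a fixed $\kappa$, we call it a limit law \emph{along} $\kappa$. The limit laws along $\kappa$ form a closed set.

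The identities of \cite{GG} say that, for all $r,s\ge1$ and every continuous function $F$ of the overlaps among $s$ replicas,
\begin{equation}\label{GGI}
\me{Fq_{1,s+1}^r}=\frac1s\me{F}\me{q^r}+\frac1s\sum_{b=2}^s\me{Fq_{1b}^r}\,.
\end{equation}
Their solutions are now classified, by Talagrand's positivity principle and Panchenko's ultrametricity theorem (see \cite{Pum} and \cite[chapter 2]{Pbook}). Consider positive semidefinite arrays with unit diagonal whose law is invariant under permutations of the replicas. If such an array obeys \eqref{GGI}, then $q\ge0$. For each probability $\rho$ on $[0,1]$, exactly one such law obeys \eqref{GGI} and gives $q$ the distribution $\rho$. It is Parisi's ultrametric law, which we denote by $\RR_\rho$. By uniqueness and compactness, it depends continuously on $\rho$.

The classification does not say which $\rho$ a short-ranged model can produce. Franz, M\'ezard, Parisi and Peliti \cite{FMPP} based an order parameter for such models on limits of this kind. Arguin and Kistler \cite{AK} showed, in a mean-field example, that a very small perturbation can create ultrametricity. On the lattice, Chatterjee proved that the overlap of the random field Ising model is concentrated at fixed field \cite{C15}. With a field of order $N^{-1/2}$ at low temperature it takes two values, but \eqref{GGI} fails \cite{C24}. Non-random systems with rich overlap distributions are also known \cite{EHM}. Without randomness, however, $q_{12}$ and $q_{34}$ are independent, and this is compatible with \eqref{GGI} only if $\rho$ is a point mass. We know of no earlier translation-invariant finite-range model proved to have a limit law $\RR_\rho$ with $\rho$ not a point mass.

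Our first result is a single planar hard-core model that has \emph{all} the $\RR_\rho$ as limit laws, along every $\kappa$ with no zero entry. That model is built for the purpose. The second result concerns a classical one, the zero-temperature triangular antiferromagnet at its Kasteleyn point. Its state is locally a mixture of two frozen configurations. Nevertheless, for suitably chosen $\lambda^{(n)}$, it has a limit law $\RR_\rho$ with $\rho$ not a point mass.

The mechanism is common to both. A domain of volume $\|\lambda\|^{-2}$ gains an energy of order one from $H_\lambda$, as in the argument of Imry and Ma \cite{IM}. If domains of this volume cost at most of order one, while much finer ones are too expensive, the system becomes a mean-field glass of domains. Its effective temperature then stays finite as $\lambda\to0$.

Section two relates the overlaps to bounds on the pressure. Section three contains the first model, and section four the antiferromagnet. The last section says what remains unproved.

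\section{Consequences of convexity}
The pressure $\Psi_L(\lambda)=L^{-2}\EE\log Z$ is convex, and integration by parts gives
\begin{equation}\label{der}
\partial_{\lambda_r}\Psi_L=\lambda_r\,(1-\me{q^r})\,.
\end{equation}
Here $0\le\me{q^r}\le1$, since $\me{q^r}$ is an average of squared correlations. Hence $\Psi_L$ is Lipschitz on bounded subsets of $\ell^2$, uniformly in $L$.

The logarithm of any restricted partition function is a Lipschitz function of the $J$'s, with constant $L\|\lambda\|$. If the configurations of positive weight are split into $M$ classes, with partition functions $Z_1,\dots,Z_M$, Gaussian concentration therefore gives
\begin{equation}\label{union}
\EE\log Z\le\max_{n}\EE\log Z_n+\log M+L\|\lambda\|\sqrt{2\log M}\,.
\end{equation}

We next put the self-averaging argument of \cite{GG,P10} in quantitative form. Let $e_r$ be the $r$-th basis vector of $\ell^2$. For $|F|\le1$, $\lambda_r\neq0$ and $\delta>0$ we claim that
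\begin{multline}\label{err}
\Big|\Big\langle F\Big(sq_{1,s+1}^r-\sum_{b=2}^sq_{1b}^r-\me{q^r}\Big)\Big\rangle\Big|\\
\le\frac{\Psi_L(\lambda+\delta e_r)+\Psi_L(\lambda-\delta e_r)-2\Psi_L(\lambda)}{\delta|\lambda_r|}+O(1/L)\,,
\end{multline}
with $\lambda$ and $\delta$ fixed in the error term. Put $\bar X=\me{X_r}$. By integration by parts, the left side equals $|\me{F\,(X_r(\sigma^1)-\bar X)}|/(|\lambda_r|L^2)$. Jensen's inequality gives
\[
\delta\,\omega(|X_r-\bar X|)\le\log2+\max_\pm Y_\pm\,,\qquad
Y_\pm=\log\frac{Z(\lambda\pm\delta e_r)}{Z(\lambda)}\mp\delta\bar X\,.
\]
Both $\EE Y_\pm$ are non-negative by convexity, and $\EE|Y_\pm-\EE Y_\pm|=O(L)$. So $\EE\max_\pm Y_\pm\le\EE Y_++\EE Y_-+O(L)$, which proves \eqref{err}.

This leads to a criterion. Let $\rho$ be a probability on $[0,1]$, let $P_0$ be a constant, and set
\begin{equation}\label{P}
P(\kappa')=P_0+\frac12\Big(\xi_{\kappa'}(1)-\int\xi_{\kappa'}\,d\rho\Big)\,.
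\end{equation}
Suppose that $\kappa$ has no zero entry and that, along some sequence $t\to0$,
\begin{align}
\limsup_{t}\limsup_L\,t^{-1}\Psi_L(\sqrt t\,\kappa')&\le P(\kappa')\quad\text{for all }\kappa'\in\ell^2,\label{up}\\
\liminf_{t}\liminf_L\,t^{-1}\Psi_L(\sqrt t\,\kappa)&\ge P(\kappa)\,.\label{low}
\end{align}
\emph{Then $\RR_\rho$ is a limit law along $\kappa$.}

To see this, take $\kappa'=\kappa\pm\delta e_r$. By convexity, the $r$-th derivative of $t^{-1}\Psi_L(\sqrt t\,\cdot\,)$ at $\kappa$ lies asymptotically between the two difference quotients of $P$. Letting $\delta\to0$ and using \eqref{der}, we get $\me{q^r}\to\int q^rd\rho$. With the increment $\delta\sqrt t$, the right side of \eqref{err} is asymptotically at most $\delta/|\kappa_r|$, and $\delta$ is arbitrary. Thus every limit law along this sequence obeys \eqref{GGI} and has the moments of $\rho$.

\section{A planar model with all overlap distributions}
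The model has two layers. A layer of \emph{tiles} divides the box into vertical strips and restricts their widths. A layer of \emph{data} turns each strip, approximately, into a collection of random energy models \cite{Der}.

Running a Turing machine inside a tiling is a classical device \cite{Rob}, and widely separated scales were used in \cite{CH} to prevent convergence at zero temperature. That coupled random energy models can arrange themselves in a hierarchy is the mechanism of \cite{AK}.

\step{The widths.}
Let $n_1=2$ and $n_{i+1}=2^{2^{n_i}}$. Let $V_i\subset\{1,\dots,i\}$ be the set of positions of the ones in the binary expansion of $i$. Every finite non-empty set of positive integers is some $V_i$. \emph{Family $i$} consists of the numbers $n_iv$ with $v\in V_i$. It lies in $[n_i,n_i^2]$, so different families are disjoint.

Order each family cyclically, from its largest element down to its smallest and back to the largest. A pair $(w,w')$ is \emph{allowed} if $w'$ follows $w$ in some family. This can be decided in logarithmic space from the word $1^w0^{w'}$. Hence a deterministic one-tape machine decides it without leaving the $w+w'$ cells of its input. Fix an integer $B\ge2$ such that the machine always halts in fewer than $B^{w+w'}-1$ steps.

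\step{The tiles.}
A tile contains a parity bit and one of four \emph{instructions}. Both are required to be constant along each column. A \emph{strip} is a maximal run of columns of equal parity, and it is \emph{complete} if it touches neither vertical side of the box. A \emph{segment} is the union of two adjacent strips.

The segments beginning with parity $1$ do not overlap, and neither do those beginning with parity $0$. Each of these two sets has its own copy of the following tracks, with the roles of $0$ and $1$ exchanged in the second copy.
\begin{itemize}
\item \emph{Counter.} Each site has a base-$B$ digit and a carry bit. The carry into the leftmost site of a segment is $1$. The digit and carry at a site determine, by the rules of addition, the digit above it and the next carry in the segment. The number written on a segment of length $n$ thus increases by one modulo $B^n$ at each row.
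\item \emph{Flag.} This bit is constant along each row of a segment and equals the carry out of its rightmost site. It is raised exactly once every $B^n$ rows. Each raised flag has weight $1/2$, charged to the leftmost site of the segment.
\item \emph{Machine.} Above a raised flag, the segment holds the initial configuration of the machine: the parity word, the end marks and the head. Above any other row it holds the result of one step, written as a nearest-neighbour cellular automaton within the segment. The automaton is extended arbitrarily to ill-formed tapes, and leaves accepted tapes unchanged. The rejecting state is forbidden.
\end{itemize}
All these rules are local, and those that refer to a site outside the box are dropped. We shall use only the following properties.
\begin{itemize}
\item[(a)] There are at most $e^{CL}$ admissible tilings. Indeed, each row is determined by the preceding one and by a bounded number of tiles at its ends.
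\item[(b)] The segment formed by two adjacent complete strips of widths $w,w'$ has at least $\lfloor L/B^{w+w'}\rfloor$ raised flags. If $2B^{w+w'}<L$, it contains a whole run of the machine, so $(w,w')$ is allowed.
\item[(c)] For each $i$, and any choice of instructions, there is a tiling whose strips run cyclically through family $i$, with at most $L^2B^{-n_i}+O(L)$ raised flags. It is the restriction of a periodic tiling of the plane.
\end{itemize}

\step{The data.}
Each site carries two more signs, $\phi$ and $\chi$. In the first column of a strip, $\chi=1$, the sign $\phi$ is free, and each site has weight $1/2$. We call these free signs the \emph{seeds}. In any other column, the pair at height $y$ is required to equal
\[
(\phi_y,\chi_y),\qquad(\phi_{y+1},\chi_y),\qquad(\phi_{y-1},\chi_y)\qquad\text{or}\qquad(\phi_y,\phi_y\chi_y),
\]
according to the instruction, where these values are read in the preceding column. As boundary condition, $\phi=1$ above and below the box, and the first column of the box begins a strip.

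Choose an injection $U$ of the tiles into $\{\pm1\}^{D/2}$ whose first coordinate is always $1$. A site with tile $\tau$ is represented by the $D$ spins $(\chi U(\tau),\phi\chi U(\tau))$, and all other words are forbidden. This completes the definition of the model.

Two configurations with the same tiling have overlap
\begin{equation}\label{Q}
Q=L^{-2}\sum_{\rm sites}\chi\chi'\,\mathbf 1\{\phi=\phi'\}\,.
\end{equation}
Let ${\rm fl}(T)$ be the number of raised flags in the tiling $T$, and let $Z_T$ be the uniform average of $e^{H_\lambda}$ over the seeds. Then $Z=\sum_T2^{-{\rm fl}(T)}Z_T$. By (a) and \eqref{union},
\begin{equation}\label{maxT}
\Psi_L(\lambda)=L^{-2}\max_T\big(\EE\log Z_T-{\rm fl}(T)\log2\big)+o_L(1)\,.
\end{equation}

\step{The target distribution.}
Fix $\kappa$ with no zero entry, and write $\xi=\xi_\kappa$. Take rationals $0=q_0<\dots<q_k=1$ with strictly decreasing gaps, and $\gamma>0$. Put
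\[
d_j=\xi(q_j)-\xi(q_{j-1})\,,\qquad m_j=\sqrt{\gamma/d_j}\,,
\]
and assume that $0<m_1<\dots<m_k<1$. With $m_0=0$ and $m_{k+1}=1$, we shall verify \eqref{up} and \eqref{low} for
\begin{equation}\label{rho}
\rho=\sum_{j=0}^k(m_{j+1}-m_j)\,\delta_{q_j}\,,\qquad P_0=\frac\gamma2\sum_{j=1}^k\Big(\frac1{m_j}-1\Big)\,.
\end{equation}
Since $\xi(1)-\int\xi\,d\rho=\sum_jm_jd_j$ and $m_jd_j=\gamma/m_j$, we have
\begin{equation}\label{Pk}
P(\kappa)=\frac\gamma2\sum_{j=1}^k\Big(\frac2{m_j}-1\Big)\,.
\end{equation}

Infinitely many families $i$ consist of $k$ widths $w_1>\dots>w_k$ proportional to the gaps $q_j-q_{j-1}$. We let $i\to\infty$ through these families, and set
\[
w=\sum_jw_j\,,\qquad t=\frac{2\log2}{\gamma w}\,,\qquad \bar w=n_{i-1}^2\,,\qquad\varepsilon=\frac{\log2}{\bar wB^{2\bar w}}\,.
\]
Because $n_i\le w\le kn_i^2$, the growth of the $n_i$ gives
\begin{equation}\label{scales}
t\to0\,,\qquad\varepsilon/t\to\infty\,,\qquad t\,n_{i+1}\to\infty\,,\qquad t\,B^{n_i}\to\infty\,.
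\end{equation}

\step{The upper bound.}
Let $\lambda=\sqrt t\,\kappa'$ and $\zeta=\xi_{\kappa'}$, and fix a tiling $T$. All error terms below are uniform in $T$. Choose $R=R(L)\to\infty$ with $2B^{2R}<L$, and call a strip \emph{narrow} if it is complete and has width at most $R$. Only $o(L)$ strips are not narrow, so the narrow ones form $o(L)$ runs. By (b), a run of two or more strips follows the cyclic order of a single family.

We divide the strips into regions $S_0,\dots,S_{k+1}$.
\begin{itemize}
\item From each run of family $i$ discard fewer than $k$ strips, so as to leave whole cycles. For $1\le j\le k$, the remaining strips of width $w_j$ form $S_j$. Let $\alpha L$ be the total width of $S_1,\dots,S_k$.
\item The strips in runs of families smaller than $i$, except the last strip of each run, form $S_{k+1}$. Let $\beta L$ be its width.
\item All other strips form $S_0$. There are at most $L/n_{i+1}+o(L)$ of them.
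\end{itemize}
The region $S_{k+1}$ has at least $\beta L/\bar w$ strips, and each begins a segment of length at most $2\bar w$. By (b),
\begin{equation}\label{cost}
{\rm fl}(T)\log2\ge\beta\varepsilon L^2-O(L)\,.
\end{equation}
Let $\Omega_j$ be the set of seed configurations in $S_j$. For $1\le j\le k$ we have $\log|\Omega_j|=\alpha L^2\log2/w\le L^2t\gamma/2$. For $j\le k$, the union $S_0\cup\dots\cup S_j$ fills the fraction
\[
u_j=1-\alpha-\beta+\alpha q_j\ge q_j-\beta
\]
of the box. We put $u_{-1}=0$ and $u_{k+1}=1$.

Let $H_j$ collect the terms of \eqref{H} that have all their indices in $S_0\cup\dots\cup S_j$ and at least one in $S_j$. The processes $H_j$ are independent. Each depends only on the seeds in $S_0,\dots,S_j$, and has variance $\Gamma_j=tL^2(\zeta(u_j)-\zeta(u_{j-1}))$. Define
\[
Y_{k+2}=1\,,\qquad Y_j=|\Omega_j|^{-1}\sum_{\Omega_j}e^{H_j}Y_{j+1}\,,
\]
so that $Y_0=Z_T$. Write $\|Y\|_m=(\EE Y^m)^{1/m}$. For $0<m\le1$, subadditivity of $y\mapsto y^m$ and independence give
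\[
\log\|Y_j\|_m\le\Big(\frac1m-1\Big)\log|\Omega_j|+\frac m2\Gamma_j+\max_{\Omega_j}\log\|Y_{j+1}\|_m\,.
\]
Use $m=m_j$ at level $j\ge1$. At level $0$ use $m=\mu=(tn_{i+1})^{-1/2}$, which is below $m_1$ for large $i$. The inequalities can be chained because $\|Y\|_m$ increases with $m$, and $\EE\log Y_0\le\log\|Y_0\|_\mu$. The result is
\begin{equation}\label{grem}
\frac{\EE\log Z_T}{tL^2}\le\mu\Big(\log2+\frac{\zeta(1)}2\Big)+P_0+\frac12\sum_{j=1}^{k+1}m_j\big(\zeta(u_j)-\zeta(u_{j-1})\big)+o_L(1)\,.
\end{equation}
Let $\varpi_\zeta$ be the modulus of continuity of $\zeta$ on $[0,1]$. Since $\zeta$ is non-decreasing there, summation by parts bounds the last sum:
\[
\zeta(1)-\sum_{j=0}^k(m_{j+1}-m_j)\zeta(u_j)\le\zeta(1)-\int\zeta\,d\rho+\varpi_\zeta(\beta)\,.
\]
Combining \eqref{maxT}, \eqref{cost} and \eqref{grem}, we find
\[
\limsup_L\,t^{-1}\Psi_L(\sqrt t\,\kappa')\le P(\kappa')+O(\mu)+\sup_{0\le\beta\le1}\Big(\frac{\varpi_\zeta(\beta)}2-\frac{\beta\varepsilon}t\Big)\,.
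\]
The last two terms tend to zero by \eqref{scales}. This proves \eqref{up}.

\step{The lower bound.}
Let $\lambda=\sqrt t\,\kappa$, fix an integer $h$, and take the tiling (c) of family $i$. Consider a strip with seeds $\phi^0$. For $A\subset\{1,\dots,2h-1\}$, say that a column is in state $A$ if
\[
\phi_y=\phi^0_y\,,\qquad\chi_y=\prod_{l\in A}\phi^0_{y+l}
\]
at all heights further than $2h$ from the top and the bottom. The first column is in state $\emptyset$.

One can pass from state $A$ to state $A'$ within $6h$ columns. Shift $\phi$ a total of $2h-1$ times, multiply after the $l$-th shift when $l\in A\triangle A'$, and then shift back. We may therefore choose the instructions so that all but $C_h$ columns of each complete strip are shared equally among the states $A$, with $C_h$ depending only on $h$.

For two choices of seeds, the average over $A$ of the summand in \eqref{Q} is the indicator that the seeds agree at all the heights $y,\dots,y+2h-1$. Cut each column of seeds into \emph{blocks} of $h$ consecutive signs. A window of length $2h$ that starts in one block contains the whole next block. Let $f_j$ be the fraction of blocks on which the two choices agree, among the strips of width $w_j$. It follows that
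\[
|Q|\le\sum_j(q_j-q_{j-1})f_j+\eta\,,\qquad\eta=kC_h/w+o_L(1)\,.
\]
The partial sums $y_j=\sum_{l\le j}(q_l-q_{l-1})f_l$ satisfy $y_j\le q_j$. Convexity of $\xi$ on $[0,1]$ then gives
\[
\xi(y_j)-\xi(y_{j-1})\le\xi\big(q_{j-1}+f_j(q_j-q_{j-1})\big)-\xi(q_{j-1})\le f_jd_j\,.
\]
Since $\xi(Q)\le\xi(|Q|)$, we conclude that
\begin{equation}\label{cov}
\xi(Q)\le\sum_jd_jf_j+\varpi_\xi(\eta)\,.
\end{equation}

Now attach to each block in a strip of width $w_j$ its own random energy model. This consists of $2^h$ independent centred Gaussians, one for each value of the block, with variance $td_jwh=2h\log2/m_j^2$. Let $H'$ be the sum over the blocks. There are $L^2/(wh)+O(L)$ blocks of each type, so $H'$ has covariance $tL^2\sum_jd_jf_j+O(L)$. In particular, its variance agrees with that of $H_\lambda$ up to $O(L)$.

Interpolate between $H_\lambda$ and $H'$ as in \cite{GT}. The derivative of the expected logarithm is half the difference of the variances, minus half a two-replica average of the difference of the covariances. By \eqref{cov}, $\EE\log Z_T$ is at least the corresponding quantity for $H'$, less $tL^2\varpi_\xi(\eta)/2+O(L)$.

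For $H'$ the average over seeds factorises, and we keep only the largest term of each block. Let $g_h$ be the expected maximum of $2^h$ independent standard normals. We obtain
\[
\frac{\EE\log Z_T}{tL^2}\ge\frac\gamma2\sum_{j=1}^k\Big(\frac2{m_j}\,\frac{g_h}{\sqrt{2h\log2}}-1\Big)-\frac{\varpi_\xi(\eta)}2-o_L(1)\,.
\]
The flags cost $o(t)$ per site, by (c) and \eqref{scales}. Let $L$, then $i$, then $h$ tend to infinity. As $g_h/\sqrt{2h\log2}\to1$, the bound tends to \eqref{Pk}, and \eqref{low} is proved.

We can now state our main result.

\head{theorem 1.}\emph{Consider the translation-invariant, finite-range, non-random hard-core model on $\mathbb Z^2$ defined above. For every $\kappa\in\ell^2$ with no zero entry, and every probability $\rho$ on $[0,1]$, the Parisi law $\RR_\rho$ is a limit law along $\kappa$.}

\head{proof.}
The criterion of section two covers the measures \eqref{rho}. The limit laws along $\kappa$ form a closed set and $\RR_\rho$ is continuous in $\rho$, so it remains to show that these measures are dense.

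It suffices to approximate a measure whose distribution function $x(q)$ is continuous and strictly increasing, with $x(0)=0$ and $x(1)=1$. Given $k$, define $\gamma$ and the $q_j$ by
\[
\int_{q_{j-1}}^{q_j}x^2\xi'\,dq=\gamma=\frac1k\int_0^1x^2\xi'\,dq\,.
\]
The integrand is strictly increasing. Hence the gaps are strictly decreasing, and the largest of them tends to zero as $k\to\infty$. The number $m_j^2=\gamma/d_j$ is an average of $x^2$ over $[q_{j-1},q_j]$, so $x(q_{j-1})<m_j<x(q_j)$. All these strict inequalities persist when the $q_j$ are moved to nearby rationals. The distribution function of \eqref{rho} equals $m_j$ on $[q_{j-1},q_j)$, and so converges to $x$. \hfill$\square$

\head{corollary.}\emph{A closed set of overlap laws that contains the limit laws of this one model contains every solution of \eqref{GGI}.}

\head{proof.}
By the classification recalled in the introduction, every solution is some $\RR_\rho$. \hfill$\square$

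\medskip
In particular, any identity or non-strict inequality among overlap moments that holds for all limit laws of planar finite-range models with hard cores is already a consequence of \eqref{GGI}.

\section{Extension to the triangular antiferromagnet}
Non-trivial limit laws do not require an elaborate construction. Take the triangular lattice on an $L\times L$ torus, with one spin at each site $(x,y)$, where $x\in\mathbb Z+y/2$. We let $L$ run through the factorials, so that every fixed integer eventually divides it.

Give the slanted bonds an antiferromagnetic coupling $K$, and the horizontal bonds an antiferromagnetic coupling $K-\frac12\log2$. Then let $K\to\infty$. This is the zero-temperature model of \cite{BH}. The associated honeycomb dimers have activities $1,1,2$, which is the transition point found by Kasteleyn \cite{Kas}.

Reverse every second row. This changes neither the overlaps nor the law of $H_\lambda$. The weight $W$ becomes a product over sites, with a factor that depends on the spin and its two lower neighbours. The factor is $1$ if all three agree, $1/2$ if the lower neighbours differ, and $0$ otherwise.

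Call \emph{wall} the midpoint of a horizontal bond with unequal spins. The weights are the transition probabilities of a process in which the walls move independently by $\pm1/2$ from row to row, and annihilate when they meet. Walls are never created, so on the torus they cannot meet. Given row $0$, the weight of a set of configurations is thus the probability that independent walks avoid one another, reproduce row $0$ after $L$ steps, and draw a configuration of the set. In particular $2\le\sum W\le2^L$, and $\Psi_L(0)\to0$.

We need three estimates. In them $c_1,c_2,c_3,C$ are positive absolute constants.

\step{Dense walls are expensive.}
For $0<\varrho\le1$ we have the familiar cubic cost \cite{PT}:
\begin{equation}\label{cubic}
W\{\text{at least $\varrho L$ walls per row}\}\le\exp\big(-c_1\varrho^3L^2+O(L)\big)\,.
\end{equation}
Divide the rows into intervals of length $\lceil16\varrho^{-2}\rceil$. At the start of an interval, group the $n\ge\varrho L$ walls into $n/2$ disjoint pairs of neighbours. At least $n/4$ pairs have a gap at most $4/\varrho$. These pairs meet during the interval independently, each with a probability bounded below by an absolute constant. Multiplying over the intervals and summing over row $0$ gives \eqref{cubic}.

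Thus the unperturbed state converges locally to the mixture of the two constant configurations.

\step{A random field gains a fraction of its variance.}
For small $u>0$,
\begin{equation}\label{field}
\liminf_L\Psi_L(\sqrt u\,e_1)\ge c_2u\,.
\end{equation}
Divide the torus into vertical channels of width $8\ell$, and the rows into intervals of length $3\ell^2$. Fix a row $0$ with exactly one wall in each channel, on its axis. Let $X$ be the position of a wall relative to this axis. For a given interval, let $E_\pm$ be the event that $|X|<4\ell$ throughout, $\pm X>2\ell$ during the middle third, and $|X|\le\ell$ at the end. By the invariance principle, both events have probability at least some $p_0>0$, uniformly over large $\ell$ and starting points with $|X|\le\ell$.

The sites within $2\ell$ of the axis during the middle third form a rectangle with at least $4\ell^3$ sites. The events $E_+$ and $E_-$ force opposite constant signs on it. In each channel, and in each interval but the last, impose the event that gives the rectangle the sign of the sum of its $J_i$. In the last interval prescribe a path that returns to the axis inside the channel. The resulting set $\mathcal E$ has weight at least $p_0^{L^2/(24\ell^3)}e^{-O(L)}$.

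By Jensen's inequality, $\log Z\ge\log W(\mathcal E)+\sqrt u\sum_iJ_i\bar\sigma_i$, where $\bar\sigma_i$ is the $W$-average over $\mathcal E$. The $J_i$ outside the rectangles that we used are independent of $\mathcal E$, and contribute zero on average. Hence
\[
\liminf_L\Psi_L(\sqrt u\,e_1)\ge\frac{\sqrt{8u\ell^3/\pi}+\log p_0}{24\ell^3}\,.
\]
Choosing $u\ell^3$ between a large constant and its double proves \eqref{field}.

\step{An interaction of order $p$ stays below its annealed value.}
For each $p\ge2$ and all sufficiently small $v>0$,
\begin{equation}\label{pspin}
\limsup_L\Psi_L(\sqrt v\,e_p)\le\frac v2\big(1-c_3p^{-2}\big)\,.
\end{equation}
Choose an integer $\ell$ with $1\le pv\ell^3\le2$. For a small absolute constant $\epsilon$, put $\varrho=\epsilon/(p\ell)$ and $\nu=\varrho L^2/\ell^2$. Then
\[
\varrho^3\ge\frac{\epsilon^3v}{2p^2}\,,\qquad\frac{\epsilon vL^2}2\le\nu\le\epsilon vL^2\,.
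\]
We split the configurations into three parts. By \eqref{union}, it is enough to bound the pressure of each part.

The first part has at least $\varrho L$ walls per row. By \eqref{cubic} and Jensen's inequality, its pressure is at most $v/2-c_1\varrho^3+o(1)$.

For the other configurations, divide the rows into intervals of length $\ell^2$. There are at most $\nu$ pairs consisting of a wall and an interval. For each pair, let $\ell\vartheta$ be the largest distance of the wall from its position at the start of the interval. For free walks the variables $\vartheta$ are independent, and the reflection principle gives $\EE e^{\vartheta}\le e^{A-1}$ with an absolute $A\ge1$. The second part is defined by $\sum\vartheta>A\nu$. Its weight is at most $2^Le^{-\nu}$, so its pressure is at most $(1-\epsilon)v/2+o(1)$.

The remaining configurations form the third part. Classify them by row $0$ and by the integers $\lfloor X/\ell\rfloor$ at the start of each interval, the wall positions $X$ being lifted to the real line. The increments of these integers have absolute sum at most $(A+1)\nu$. There are therefore at most $2^Le^{C\nu}$ classes, each of weight at most one.

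Two configurations of one class differ only at sites lying between corresponding walls, and these walls are at distance at most $\ell(1+\vartheta+\vartheta')$. The number of such sites is at most $(2A+1)\nu\ell^3=(2A+1)\epsilon L^2/p$. Within a class we thus have $1-Q^p\le p(1-Q)\le C\epsilon$. Subtract from $H_\lambda$ its value at one fixed member of the class, which has mean zero. Jensen's inequality then bounds the pressure of the class by $C\epsilon v$.

By \eqref{union}, the third part has pressure at most $C\sqrt\epsilon\,v+o(1)$. We fix $\epsilon$ so that $C\sqrt\epsilon\le1/4$, and \eqref{pspin} follows.

\medskip
Roughly speaking, \eqref{field} keeps $\me q$ away from one, while \eqref{pspin} prevents $\me{q^p}$ from being exponentially small. We must find one perturbation at which both things happen. We do so by a contact-point argument, of the kind used in the Hamilton--Jacobi approach to spin glasses \cite{Mou}.

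\head{theorem 2.}\emph{There are constants $\theta<1$ and $c>0$ such that, for every integer $p\ge2$, the zero-temperature triangular antiferromagnet at its Kasteleyn point has a limit law $\RR_\rho$ with}
\begin{equation}\label{moments}
\int q\,d\rho\le\theta\,,\qquad\int q^p\,d\rho\ge c\,p^{-2}\,.
\end{equation}
\emph{For large $p$, the measure $\rho$ is not a point mass.}

\head{proof.}
By the uniform Lipschitz bound and separability, $\Psi_L$ converges along a subsequence, on all of $\ell^2$, to a continuous convex function $\Psi$. Put
\[
\Delta(u,v)=u+v-2\Psi(\sqrt u\,e_1+\sqrt v\,e_p)\,.
\]
By \eqref{der}, the finite volume version of $\Delta$ has partial derivatives $\me q$ and $\me{q^p}$. So $\Delta$ is non-decreasing in each variable, and $\Delta\ge\Delta(0,0)=0$.

We may assume $c_2<1/2$ and $c_3\le1$. With $z=c_3p^{-2}$, estimates \eqref{field} and \eqref{pspin} say that, for small arguments,
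\[
\Delta(u,0)\le(1-2c_2)u\,,\qquad\Delta(0,v)\ge zv\,.
\]
Set $\theta=1-c_2$ and $\eta=c_2^2z/8$. For small $t>0$ and $\delta>0$, consider on $[0,zt]\times(0,t]$ the function
\[
G(u,v)=\Delta(u,v)-\theta u\Big(1-\frac u{zt}\Big)+\eta(t-v)+\frac\delta v\,.
\]
It is positive on the sides $u=0$, $u=zt$ and $v=t$, and tends to $+\infty$ as $v\to0$. At $u_0=c_2zt/2$ we have
\[
\Delta(u_0,0)-\theta u_0\Big(1-\frac{u_0}{zt}\Big)\le-\frac{c_2u_0}2=-2\eta t\,.
\]
Choosing first $v$ and then $\delta$ small, we make $G(u_0,v)$ negative. So $G$ attains its minimum at an interior point $(u,v)$. Let $\lambda^*=\sqrt u\,e_1+\sqrt v\,e_p$.

At $\lambda^*$, the restriction of $\Psi$ to the plane of $e_1$ and $e_p$ is touched from above by a smooth function. Being convex, this restriction is differentiable there, and
\begin{equation}\label{contact}
\partial_u\Delta=\theta\Big(1-\frac{2u}{zt}\Big)\le\theta\,,\qquad\partial_v\Delta=\eta+\frac\delta{v^2}\ge\eta\,.
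\end{equation}

By Mazur's theorem, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set \cite[Theorem 1.20]{Phe}. The vectors with no zero entry also form a dense $G_\delta$. Let $\lambda$ approach $\lambda^*$ within the intersection. The partial derivatives of $\Psi$ in the directions $e_1$ and $e_p$ then approach their values at $\lambda^*$, because they lie between difference quotients that are continuous in $\lambda$.

At each such $\lambda$, the partial derivatives of $\Psi_L$ converge to those of $\Psi$. Moreover, letting $L\to\infty$ and then the increment tend to zero in \eqref{err} gives \eqref{GGI} for every $r$. By \eqref{der} and \eqref{contact}, we can thus choose $\lambda$ with $\|\lambda\|\le2\sqrt t$ whose infinite volume laws, along our subsequence, obey \eqref{GGI} and satisfy $\me q\le\theta+t$ and $\me{q^p}\ge\eta-t$.

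A subsequential limit as $t\to0$ gives \eqref{moments}, with $c=c_2^2c_3/8$. A point mass would require $\theta^p\ge cp^{-2}$, which fails for large $p$. \hfill$\square$

\section{Concluding remarks and outlook}
Theorem 1 is a converse to the short-range statement of \cite{GG}. Once hard cores are admitted, finite range, two dimensions, translation invariance and the absence of disorder, taken together, exclude no solution of the identities. It also shows that the limit of vanishing strength need not exist, even at a fixed mixture.

Theorem 2 shows that a non-trivial limit law need not reflect a multiplicity of phases in the original state. The effect cannot be seen in the local limit at all. By \eqref{cubic}, the configurations with wall density at least $\varrho$ contribute at most $\exp(L^2\|\lambda\|^2/2-c_1\varrho^3L^2+O(L))$ to $\EE Z$, whereas a constant configuration typically contributes $e^{O(L)}$ to $Z$. So the wall density vanishes with $\lambda$. The overlap fluctuations are carried by domains whose size diverges.

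Both proofs use hard cores, and we have not obtained a translation-invariant example with finite couplings. For this reason our results do not contradict the picture of \cite{FMPP}, which assumes non-singular interactions, and they decide nothing about the Edwards--Anderson model. We have not treated a purely two-body perturbation, although in Theorem 1 the two-body term may dominate the others by any factor. For the antiferromagnet, the perturbations are found by an existence argument, and the computation of $\rho$ remains open.

\end{document}
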